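# Heat Kernel Diffusion on Directed Graphs: Where the Exponential Factor Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Kloster and Gleich estimate the heat kernel of an undirected graph to degree-weighted error $\varepsilon$ with a deterministic local method. Their work bound is independent of the graph but contains a factor $e^t$, and they leave directed networks for future work. We study directed graphs that are accessed through out-links and in which each in-degree is at most $\rho$ times the out-degree, for a fixed $\rho>1$. For $t\ge1$ and $\varepsilon\le e^{-Ct}$, we prove that the deterministic cost is $\Theta(e^{(\rho-1)t}/\varepsilon)$. Thus any fixed imbalance forces an exponential factor, and $e^t/\varepsilon$ is the exact order at $\rho=2$. Randomization replaces $\rho$ by $\sqrt\rho$ in the exponent at intermediate accuracies, but saves only a constant factor as $\varepsilon\to0$. More generally, a diffusion with nonnegative weights $\alpha_k$ has an $O(1/\varepsilon)$ algorithm on these graphs exactly when $\sum_k\alpha_k\rho^k$ converges. The heat kernel always passes this test. PageRank with $\alpha\rho>1$ fails it, and its deterministic cost is $\Theta(\varepsilon^{-\log\rho/\log(1/\alpha)})$.

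## 1 Introduction

Local community detection methods spread mass from a seed node and rank the other nodes by mass per unit of degree. The best known examples use personalized PageRank [1] and the heat kernel [4]. For the heat kernel at time $t$, the `hk-relax` algorithm of Kloster and Gleich [7] computes all degree-normalized scores to within $\varepsilon$. It is deterministic, it follows only out-links, and its work is at most $2N(e^t-1)/(t\varepsilon)$, where $N$ is the degree of a Taylor polynomial. Their analysis is for undirected graphs, and they name directed networks as a next step. We ask how much of the guarantee can survive that step.

On arbitrary directed graphs none of it does. If the seed has enough out-links, a deterministic algorithm leaves half of them unread. The nodes behind those links may all point to one node of out-degree one, which then has a large score that the algorithm never sees.

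This example needs a node with far more in-links than out-links, so we measure directedness by the largest ratio $\rho$ of in-degree to out-degree. This ratio is also the norm of one random walk step in the degree-weighted norm of [7]. Undirected graphs have $\rho=1$, and on them the factor $e^t$ can be replaced by a polynomial (Section 4.1). We show that for every fixed $\rho>1$ the exponential is a property of the problem.

**Summary of contributions.** All statements are for fixed $\rho>1$ and out-link access.

- We determine, up to constants, the best error of a deterministic algorithm at every query budget. This holds for all diffusions with log-concave tails, including the heat kernel and PageRank (Theorem 1).
- For every diffusion, the best constant in an $O(1/\varepsilon)$ bound is of order $\sum_{k\ge1}\alpha_k\rho^k$, with or without randomization (Theorem 2).
- We bound the randomized error at finite budgets (Theorem 3). For the heat kernel we obtain the cost in three ranges of $\varepsilon$: up to constants in two of them, and up to $\log^3(2t)$ in the third (Theorem 4).
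- The deterministic cost stays exponential in $t$ on strongly connected graphs in which 99% of the links at every node are reciprocated (Section 6).

Sections 2 and 3 give the model and the results. Section 4 presents the algorithms, and Section 5 discusses earlier work. The longer proofs are in the appendix.

## 2 Preliminaries

Graphs are finite and directed, without loops or parallel edges. Every node $v$ has out-degree $d_v\ge1$. We write $d$ for the vector of out-degrees, $D$ for the corresponding diagonal matrix, and $d^{\rm in}$ for the vector of in-degrees. The walk matrix has $P_{vu}=1/d_u$ for each edge $u\to v$.

**Imbalance.** A graph has *imbalance at most $\rho$* if $d^{\rm in}\le\rho d$ entrywise. Since $Pd=d^{\rm in}$, this gives
$$P^kd\le\rho^kd\qquad(k\ge0).\tag{1}$$
We fix $\rho>1$ and put $\kappa=1/(1-\rho^{-1/2})$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $O$, $\Theta$ and $\asymp$ depend only on $\rho$.

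**Diffusions.** A diffusion from the seed $s$ is a vector
$$f=\sum_{k\ge0}\alpha_kP^ke_s,\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1.$$
Its *tails* are $T_k=\sum_{j\ge k}\alpha_j$. They are *log-concave* if $T_k^2\ge T_{k-1}T_{k+1}$ for all $k\ge1$. This holds for the heat kernel, $\alpha_k=e^{-t}t^k/k!$, for PageRank, $\alpha_k=(1-\alpha)\alpha^k$, and for a walk of fixed length.

**Local algorithms.** An algorithm knows $\rho$, the weights and the seed. A *query* asks for the out-degree or the $i$th out-neighbor of a node already seen. The output is a vector $x$ supported on the nodes seen, and its *error* is $\|D^{-1}(f-x)\|_\infty$.

Let $E_{\rm det}(Q)$ be the infimum of the errors that a deterministic algorithm with at most $Q$ queries can guarantee on all graphs of imbalance at most $\rho$. Define $E_{\rm rand}(Q)$ in the same way for randomized algorithms that succeed with probability $2/3$. The *cost* of accuracy $\varepsilon$ is the least budget that achieves it. For a budget $Q\ge1$ we always write $m=\lfloor\log_\rho Q\rfloor$.

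## 3 The cost of a diffusion on a directed graph

Define
$$\Psi(Q)=\sum_{k\ge1}\alpha_k\min\{1,\rho^k/Q\},\qquad \Lambda=\sum_{k\ge1}\alpha_k\rho^k\in[0,\infty].$$

**Theorem 1.** *For every diffusion with log-concave tails and every $Q\ge1$,*
$$E_{\rm det}(Q)\asymp\Psi(Q).$$
*For an arbitrary diffusion, $c\,\Psi(Q)/\log\log(16Q)\le E_{\rm det}(Q)\le C\,\Psi(Q)$.*

**Theorem 2.** *For every diffusion,*
$$c\Lambda\le\liminf_{Q\to\infty}Q\,E_{\rm rand}(Q)\le\limsup_{Q\to\infty}Q\,E_{\rm det}(Q)\le C\Lambda .$$
*In particular, the cost is $O(1/\varepsilon)$, with a constant that may depend on the diffusion, if and only if $\Lambda<\infty$.*

Randomization does help at smaller budgets. Put
$$\theta_k(Q)=\min\Big\{1,\ \frac{\rho^k}{Q},\ \frac1Q\sqrt{\min\{\rho^k,Q\}\,\big(1+|\log(\rho^k/Q)|\big)}\Big\}.$$

**Theorem 3.** *For every diffusion and every $Q\ge1$, we have $E_{\rm rand}(Q)\ge c\sup_{k\ge1}T_k\theta_k(Q)$. If the tails are log-concave, then also $E_{\rm rand}(Q)\le C\sum_{k\ge1}\alpha_k\theta_k(Q)$.*

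For the walk of fixed length $k\ge1$, both bounds are of order $\theta_k(Q)$.

**The heat kernel.** Here $\Lambda=e^{(\rho-1)t}-e^{-t}$.

**Theorem 4.** *Consider the heat kernel with $t\ge1$.*

*(a) The deterministic cost is $\Theta(e^{(\rho-1)t}/\varepsilon)$ for $\varepsilon\le e^{-Ct}$. It is at least $\rho^{t-1}$ for every $\varepsilon\le c$.*

*(b) For $e^{-ct}\le\varepsilon\le c$, the randomized cost is $\Theta(t/\varepsilon^2)$.*

*(c) For $Ct\le\log(1/\varepsilon)\le e^{ct}$, the randomized cost is between $cX$ and $CX\log^3(2t)$, where*
$$X=\frac{e^{(\sqrt\rho-1)t}}{\varepsilon}\sqrt{\frac{\log(1/\varepsilon)}{t}} .$$

*(d) For $\varepsilon\le\varepsilon_0(t,\rho)$, the randomized cost is $\Theta(e^{(\rho-1)t}/\varepsilon)$.*

So determinism costs a factor exponential in $t$ at a small fixed accuracy, and only a constant factor in the limit $\varepsilon\to0$.

**Comparison with PageRank.** Geometric weights need not decay fast enough to offset (1).

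**Corollary 5.** *Fix $\alpha\in(0,1)$ and let $\gamma=\log(1/\alpha)/\log\rho$. As $\varepsilon\to0$, the cost of PageRank has the following order, with constants depending on $\alpha$ and $\rho$.*

| | deterministic | randomized |
|---|---|---|
| $\gamma>1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $1/2<\gamma<1$ | $\varepsilon^{-1/\gamma}$ | $\varepsilon^{-1}\log^{1-\gamma}(1/\varepsilon)$ |
| $\gamma<1/2$ | $\varepsilon^{-1/\gamma}$ | $\varepsilon^{-2/(1+2\gamma)}$ |

*The deterministic cost has order $\varepsilon^{-1}\log(1/\varepsilon)$ at $\gamma=1$ and $\varepsilon^{-2}$ at $\gamma=1/2$.*

The experiments in [7] use $\alpha=0.85$ and $\alpha=0.99$. At $\rho=2$ these give deterministic exponents of about $4.3$ and $69$. The exponent of the heat kernel is $1$ for every fixed $t$.

## 4 Algorithms

### 4.1 Relaxation with growing thresholds

Like `hk-relax`, the algorithm keeps one vector for each walk length and relaxes only the large entries. Only the thresholds change. Mass that is dropped early has longer to concentrate, so the thresholds should start small and grow geometrically.

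Set $r_0=e_s$ and $\delta_j=\rho^{j/2}/Q$. For $j=0,1,\dots$:

1. Let $z_j$ be the part of $r_j$ on the nodes with $r_j(v)<\delta_jd_v$.
2. Set $r_{j+1}=P(r_j-z_j)$, and stop if this is zero.

The output is $x=\sum_j\alpha_jr_j$.

Each $r_j$ is nonnegative with sum at most one. Step $j$ therefore traverses at most $1/\delta_j$ edges, and the whole run traverses at most $\kappa Q$. Each edge takes $O(1)$ queries, arithmetic operations and dictionary operations. By (1),
$$0\le P^ke_s-r_k=\sum_{j<k}P^{k-j}z_j\le\sum_{j<k}\delta_j\rho^{k-j}d\le\frac{\kappa\rho^k}{Q}\,d .$$
The entries of $P^ke_s$ are also at most $1\le d_v$. Hence the error is at most $\kappa\Psi(Q)\le\kappa\Lambda/Q$.

Scaling $Q$ by a constant changes $\Psi(Q)$ and $\theta_k(Q)$ by at most a constant factor. For bounded $Q$, the output $\alpha_0e_s$ already meets the upper bounds of Theorems 1 and 3. Thus algorithms with $O(Q)$ queries suffice throughout, and we have proved the upper bounds in Theorems 1 and 2.

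For the heat kernel, accuracy $\varepsilon$ takes at most $\kappa^2e^{(\rho-1)t}/\varepsilon$ edge traversals. At $\rho=2$ this is less than $12e^t/\varepsilon$. On an undirected graph we may choose $\rho=1+1/t$, which gives at most $4e(t+1)^2/\varepsilon$.

### 4.2 Random rounding

The randomized version rounds small flows instead of dropping them, as in [10]. It starts from any stochastic vector $r_0$ with $O(Q)$ nonzeros and uses $\delta_j=\rho^{j/4}/Q$. For $j<m$, it forms $r_{j+1}$ by treating each edge $u\to v$ as follows, where $\phi=r_j(u)/d_u$.

1. If $\phi\ge\delta_j$, add $\phi$ to $r_{j+1}(v)$.
2. Otherwise, independently with probability $\phi/\delta_j$, add $\delta_j$ to $r_{j+1}(v)$.

Only edges that carry mass are queried. Since $\mathbb E[r_{j+1}\mid r_j]=Pr_j$, step $j$ uses at most $1/\delta_j$ edges in expectation. The expected total is $O(Q)$. Appendix B bounds the error.

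### 4.3 Outline of the lower bounds

We hide a *funnel*, a layered graph that compresses mass by a factor $\rho$ at each step. Feeding mass into one of its levels yields essentially one term of $\Psi(Q)$, which for the heat kernel loses a factor $\sqrt t$.

To recover the sum we must feed many levels at once. The difficulty is that each feeding edge uses in-degree that the funnel needs for compression. We therefore build these levels from neighbors of the seed that have large out-degree. Each is fed by a single edge, and its unread out-links become funnel edges. The links that the algorithm has read leak mass. This enlarges the funnel, but it does not slow the growth of mass per unit of degree.

## 5 Related work

**Heat kernels on undirected graphs.** Alternatives to `hk-relax` include random walk sampling [5], combinations of pushes and walks [13], randomized propagation [10] and Chebyshev recurrences [14]. Section 4.1 is a variant of `hk-relax` and of the truncated walks of Spielman and Teng [8]. Their truncation argument already gives a polynomial dependence on $t$ for undirected graphs, so we do not claim that observation as new.

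**Diffusions on directed graphs.** Andersen, Chung and Lang [2] partition directed graphs with the help of a global stationary distribution. Wei, Wen and Yang [12] study absolute error for single-source PageRank.

The closest result we know is due to Yang, Liao, Pan, Wang and Li [15]. They consider unrestricted directed graphs and a fixed diffusion with finite mean length and $T_2>0$. They show that entrywise error $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ randomized queries. Our results cover the graphs between that setting and the undirected one. They also give the dependence on the diffusion and the price of determinism.

**Lower bounds from in-trees.** Trees that gather mass are an established tool for lower bounds on the global PageRank of one node [3, 11]. Thorup, Wang, Wei and Yang [9] solve that problem for bounded in-degree, with an exponent that also involves a ratio of logarithms. Hiding independent bits in edges is standard as well [15]. Appendix A.4 combines these two devices. The sharp bounds in Theorems 1 and 2 need the funnel with many feeding levels.

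## 6 An almost undirected example

The hard graphs in the appendix have many one-way links and are not strongly connected. Neither feature is needed for exponential growth.

**Proposition 6.** *Let $k\ge2$ and $\Delta\ge4k$ be integers, and let $Q\ge(\rho\Delta)^k$. Every deterministic algorithm with $Q$ queries has error at least $c\,\alpha_k\rho^k/Q$ on some strongly connected graph of imbalance at most $\rho$. At each node of this graph, at most a fraction $1-1/\rho$ of the in-links and $1/\Delta$ of the out-links are unreciprocated.*

*Proof.* Run the algorithm from the center of an undirected star with $2Q$ leaves. At least $Q$ leaves remain unseen.

Build a tree of depth $k-1$ in which each internal node has $\Delta$ children joined to it in both directions. Each node of depth at most $k-3$ has $\lfloor(\rho-1)\Delta\rfloor$ further children, joined to it only by an edge from child to parent. Identify the leaves of the tree with unseen leaves of the star. The new graph has the stated properties, and the run of the algorithm is unchanged.

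After one step, each leaf of the tree has mass $1/(4Q)$ per unit of out-degree. After two steps, its parent has at least $1/(8Q)$. Each further step toward the root multiplies this bound by at least $\lfloor\rho\Delta\rfloor/(\Delta+1)\ge\rho(1-2/\Delta)$. After $k$ steps the root has at least $c\rho^k/Q$, and the algorithm outputs zero there. ∎

For the heat kernel with $t\ge1$, take $k=\lceil\rho t\rceil$. For small $\varepsilon$, the deterministic cost on these graphs is then at least $c\,e^{(\rho-1)t}/(\varepsilon\sqrt t)$. With $\rho=1.01$ and $\Delta\ge100$, at least 99% of the links at each node are reciprocated.

## 7 Conclusions

The graph-independent $O(1/\varepsilon)$ guarantee for the heat kernel extends to every fixed imbalance $\rho>1$, and its best constant is of order $e^{(\rho-1)t}$. PageRank has such a guarantee only when $\alpha\rho<1$.

Some finer questions remain. We have not removed the factor $\log^3(2t)$ in Theorem 4(c), or found the exact logarithms for randomized PageRank at $\gamma=1/2$ and $\gamma=1$. Our constants also degenerate as $\rho\to1$, so the results do not give the optimal polynomial in $t$ for undirected graphs.

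## Appendix A: Lower bounds

### A.1 Sinks and funnels

Fix an integer $B\ge2$ with $\rho-3/B\ge\sqrt\rho$. Fix an integer $n_0\ge B$ with $(\rho-1)(n_0-1)\ge B$. A *sink* is a complete directed graph on $n_0$ nodes with no edges leaving it. Each of its nodes can accept $B$ outside edges without violating the imbalance bound. An output with error $\varepsilon$ determines the total mass of $f$ on a sink to within $n_0^2\varepsilon$.

If the seed points to $2Q$ different sinks, one of them is never seen. Hence
$$E_{\rm det}(Q)\ge E_{\rm rand}(Q)\ge cT_1/Q.\tag{2}$$

A *funnel* of height $h$ has levels $V_0,\dots,V_h$ of sizes $n_0,\dots,n_h$, and $V_0$ is a sink. For $k\ge1$, each node of $V_k$ has out-degree $\Delta_k$ and sends $g_k\le n_{k-1}$ of its edges to $V_{k-1}$. Its other edges leave the funnel. Put
$$q_0=B,\qquad q_k=\lfloor\rho\Delta_k\rfloor-1,\qquad n_k=\lfloor n_{k-1}q_{k-1}/g_k\rfloor\qquad(k\ge1).$$

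List the $n_kg_k$ edges from $V_k$ to $V_{k-1}$, grouped by tail, and assign their heads cyclically. This creates no parallel edges, and each head receives at most $q_{k-1}$ edges. Every node outside $V_0$ can therefore accept one more in-edge.

We use two kinds of level.

- A *plain* level has $\Delta_k=g_k=n_{k-1}$.
- A *leaky* level has $\Delta_k=\Delta$ and $g_k=\min\{n_{k-1},\lceil\Delta/\sqrt\rho\,\rceil\}$.

The last $w$ levels are leaky, where $0\le w\le h$ and $\Delta=Bw$. Levels $1,\dots,h-w$ are plain.

A walk from $V_k$ reaches $V_0$ in $k$ steps with probability at least $\pi_k=\prod_{i=1}^kg_i/\Delta_i$. Let $b_k=n_k\Delta_k\pi_k$.

**Lemma 7.** *We have $b_k\asymp\rho^k$ for $1\le k\le h$. The leaky nodes have at most $C\rho^{h+w}$ out-edges in total. If $w=0$, the level $V_h$ can accept $n_hq_h\asymp\rho^h$ outside edges.*

*Proof.* On plain levels we have $\Delta_1=n_0$, $\Delta_2=B$ and $\Delta_{k+2}=q_k\ge\sqrt\rho\,\Delta_k$. The leaky levels contribute at most $1/B$ to $\sum_k1/\Delta_k$. Hence every $\Delta_k\ge B$, and $\sum_k1/\Delta_k\le C$.

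We have $n_0(B-1)\le b_1\le n_0B$. For $k\ge2$, the inequalities $n_{k-1}(q_{k-1}-1)\le n_kg_k\le n_{k-1}q_{k-1}$ give
$$\rho-\frac{3}{\Delta_{k-1}}\ \le\ \frac{b_k}{b_{k-1}}=\frac{n_kg_k}{n_{k-1}\Delta_{k-1}}\ \le\ \rho .$$
The left side is at least $\sqrt\rho$, and the losses $3/\Delta_{k-1}$ have bounded sum. Multiplying proves the first claim.

We always have $n_k\ge q_{k-1}$, and $q_{k-1}\ge\Delta$ when level $k-1$ is leaky. Thus $g_k\ge\Delta/\sqrt\rho$ on all leaky levels except possibly the first two. It follows that $1/\pi_k\le\Delta^2\rho^{w/2}\le C\rho^w$ on leaky levels. Summing $n_k\Delta_k=b_k/\pi_k$ proves the second claim.

For the third claim, add one plain level and note that $b_{h+1}=n_hq_h$. ∎

### A.2 Proof of the lower bounds in Theorem 1

The *base graph* $H(n,\Delta)$ has a seed with $n$ out-neighbors. Each neighbor has $\Delta$ out-edges, and each of these edges leads to its own sink.

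To *plant* a funnel, identify its leaky nodes with distinct neighbors of the seed, and add its other nodes as new nodes. Then redirect $g_k$ edges of each leaky node in $V_k$ to their heads in $V_{k-1}$. No existing out-degree changes. The imbalance is still at most $\rho$, because each leaky node can accept its edge from the seed.

A walk whose first step lands in $V_k$ is in $V_0$ at all times from $k+1$ on, with probability at least $\pi_k$. By Lemma 7, the mass of $f$ on $V_0$ is at least
$$\sum_{k\ \rm leaky}\frac{n_k}{n}\,\pi_kT_{k+1}\ \ge\ \frac{c}{n\Delta}\sum_{k=h-w+1}^{h}\rho^kT_{k+1}.\tag{3}$$

Call a neighbor of the seed *free* if at most $\Delta/\kappa$ of its edges have been queried. A free node has at least $\lceil\Delta/\sqrt\rho\,\rceil$ unread edges. So it can serve as any leaky node without changing an answer.

Suppose $1\le w\le h$ and $h+w\le m+1$. Let $p$ be the number of leaky nodes, and take $n=p+\lfloor\kappa Q/\Delta\rfloor$. By Lemma 7, $n\Delta\le CQ$.

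Run a deterministic algorithm on $H(n,\Delta)$. At least $p$ nodes remain free, so we can plant the funnel on unread edges. The run on the new graph is the same, and it never sees $V_0$. By (3),
$$E_{\rm det}(Q)\ge\frac cQ\sum_{k=h-w+1}^{h}\rho^kT_{k+1}.\tag{4}$$

It remains to choose the window. Exchanging the order of summation gives
$$\sum_{k=0}^m\rho^kT_{k+1}\ge\sum_{j\ge1}\alpha_j\rho^{\min\{m,j-1\}}\ge Q\Psi(Q)/\rho .$$
The term $k=0$ is covered by (2). Write the other terms as $a_1,\dots,a_m$, where $a_i$ is the term with $k=m+1-i$.

A dyadic block $2^l\le i<2^{l+1}$ is a window with $h=m+1-2^l$ and $w\le2^l$, so (4) applies to it. There are $O(\log\log(16Q))$ blocks. This proves the bound for arbitrary diffusions.

Now let the tails be log-concave. Then $(a_i)$ is log-concave and has no internal zeros. We may assume that its maximum $M=a_{i^*}$ is positive. The indices with $a_i\ge M/2$ form an interval, say of $\ell$ integers.

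Log-concavity gives $a_i\le M2^{-|i-i^*|/\ell}$ whenever $|i-i^*|\ge\ell$, so $\sum_ia_i\le C\ell M$. The upper half of the interval meets at most two dyadic blocks. One block therefore has sum at least $\ell M/8$, which is a constant fraction of the total. ∎

### A.3 Proof of the lower bound in Theorem 2

Fix $h\ge1$ and take the funnel with $w=h$. Let $p$ be its number of leaky nodes, and put $R=\lceil8\kappa Q/(p\Delta)\rceil$. Divide the seed's neighbors in $H(2pR,\Delta)$ into $R$ groups of $2p$ nodes.

Let $M$ be the number of ways to plant the funnel inside one group. It does not depend on $Q$. Independently for each group, leave it empty with probability $1/2$, and otherwise choose one of the $M$ plantings uniformly. Fix the coins of the algorithm.

Call a group *quiet* if at most $p\Delta/\kappa$ of its edges were queried and all answers about it agree with its being empty. At most $R/8$ groups exceed the query limit. With probability tending to one as $Q\to\infty$, at least $R/4$ groups are empty, and then at least $R/8$ are quiet.

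Each answer depends on at most one group, so the groups remain independent given the transcript. A quiet group has at least $p$ free nodes. Some planting in it therefore uses only unread edges, and this planting has conditional probability at least $1/(2M)$.

Hence, with probability tending to one, some group contains a funnel whose sink is unseen. Here $n\Delta=2pR\Delta\le16\kappa Q+2p\Delta$, so (3) gives
$$\liminf_{Q\to\infty}Q\,E_{\rm rand}(Q)\ge c\sum_{k=1}^h\rho^kT_{k+1},$$
with $c$ independent of $h$. Let $h\to\infty$, combine this with (2), and use $\sum_{k\ge0}\rho^kT_{k+1}\ge\Lambda/\rho$. ∎

### A.4 Proof of the lower bound in Theorem 3

Let $Y$ be a sum of $\nu\ge1$ independent fair bits. For an absolute constant $c_0>0$, every $R\ge1$ and every real $z$,
$$\Pr\Big[|Y-z|\ge c_0\min\{\nu,\sqrt{\nu\log2R}\}\Big]\ge\frac1{2R}.\tag{5}$$
For bounded $R$, this holds because no value of $Y$ has probability above $\min\{1/2,\nu^{-1/2}\}$. For large $R$, it follows from symmetry and the standard estimate $\Pr[Y\ge\nu/2+\lambda]\ge c\,e^{-C\lambda^2/\nu}$ for $0\le\lambda\le\nu/2$.

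The case $k=1$ of the theorem is (2). By Lemma 7, there is an integer constant $C_1\ge1$ such that a plain funnel of height $m+C_1$ accepts $2Q$ outside edges.

**Case $2\le k\le m+C_1+1$.** A plain funnel of height $k-2$ has $x\asymp\rho^k$ slots for outside edges. Take $R=\lceil4Q/x\rceil$ such funnels. They have $n=Rx=O(Q)$ slots in all.

For each slot $i$, create a new sink and two nodes $u_i,u_i'$ of out-degree one. The seed points to every $u_i$. An independent fair bit decides whether $u_i$ points to the slot and $u_i'$ to the sink, or the reverse. The mass on the sink of a funnel is $T_k/n$ times the number of its slots that receive an edge from some $u_i$.

Fix the coins and condition on the transcript. At least $R'=\lceil R/2\rceil$ funnels have at least $x/2$ unread bits, and those bits are independent and fair. Apply (5) with $R'$ to each of $R'$ such funnels. With probability at least $1-e^{-1/2}>1/3$, the count in one of them is misjudged by at least $c\min\{x,\sqrt{x\log2R}\}$. Since $\log2R\asymp1+|\log(\rho^k/Q)|$, the error is at least $cT_k\theta_k(Q)$.

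**Case $k\ge m+C_1+2$.** Put $\ell=\min\{Q,\,k-m-C_1-1\}$ and $x=\lceil2Q/\ell\rceil$. The seed points to $x$ disjoint directed paths of $\ell$ nodes each. A fair bit sends the end of each path either to its own sink or to the last level of one plain funnel of height $m+C_1$.

A walk along a path that leads to the funnel reaches the funnel's sink by step $k$. So all such paths contribute the same mass to that sink, and this mass is at least $T_k/x$. Reading a bit takes at least $\ell$ queries, so at least $x/2$ bits stay unread. By (5) with $R=1$, with probability at least $1/2$ the error is at least $cT_k/\sqrt x\asymp T_k\theta_k(Q)$. ∎

**Remark.** In the first case the degrees do not depend on the bits. An in-neighbor or adjacency query at an arbitrary node also reveals at most one bit. The bound of that case therefore holds with these stronger queries. Against a deterministic algorithm we may set all unread bits of one funnel to zero or all to one, which forces error $cT_k\rho^k/Q$. In particular, in-link access improves the first bound of Theorem 4(a) by at most a factor $O(\sqrt t)$.

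## Appendix B: Analysis of random rounding

**Lemma 8.** *For $1\le k\le m$, the algorithm of Section 4.2 satisfies*
$$\mathbb E\,\|D^{-1}(r_k-P^kr_0)\|_\infty\le C\theta_k(Q)\le C/\sqrt Q .$$

*Proof.* Write
$$r_k-P^kr_0=\sum_{j<k}P^{k-j-1}(r_{j+1}-Pr_j).$$
Fix $j$ and condition on $r_j$. For an edge $e$ subject to rounding, let $\xi_e$ indicate that it is sampled, and put $M_{ev}=(P^{k-j-1})_{v,{\rm head}(e)}/d_v$. Entry $v$ of the $j$th term, divided by $d_v$, is
$$\delta_j\sum_e(\xi_e-\mathbb E\xi_e)M_{ev}.\tag{6}$$

The row sums of $M$ are at most one. By (1), its column sums are at most $x=\rho^{k-j}$. So (6) is at most $\delta_jx$ in absolute value, and these bounds sum over $j$ to $O(\rho^k/Q)$.

For the other term of $\theta_k$, let $S$ be the set of sampled edges, and let $\sigma_e$ be independent random signs. By symmetrization, the expected maximum over $v$ of the absolute value of (6) is at most $2\delta_j\mathbb E\max_v|Z_v|$, where $Z_v=\sum_{e\in S}\sigma_eM_{ev}$.

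Given $S$, let $x_v=\sum_{e\in S}M_{ev}$. Then $\sum_{e\in S}M_{ev}^2\le x_v\le x$ and $\sum_vx_v\le|S|$. For $\lambda^2\ge2x$, the function $y\mapsto e^{-\lambda^2/(2y)}/y$ increases on $(0,x]$. Hoeffding's inequality therefore gives
$$\Pr\big[\max_v|Z_v|>\lambda\mid S\big]\le\sum_{v:\,x_v>0}2e^{-\lambda^2/(2x_v)}\le\frac{2|S|}{x}\,e^{-\lambda^2/(2x)}.$$
Integrating yields $\mathbb E[\max_v|Z_v|\mid S]\le C\sqrt{x\log(2+|S|/x)}$.

Now remove all conditioning. Since $\mathbb E|S|\le Q$, Jensen's inequality bounds the expected norm of the $j$th term by
$$C\rho^{-j/4}\sqrt{j+1}\cdot\frac1Q\sqrt{\rho^k\big(1+\log(Q/\rho^k)\big)} .$$
Summing over $j$ proves the first inequality. The second follows from $y(1+\log(Q/y))\le Q$. ∎

**Proof of the upper bound in Theorem 3.** Lemma 8 handles the lengths $k\le m$, so assume $T_{m+1}>0$. Let $\ell\ge1$ be least with $T_{m+1+\ell}\le T_{m+1}/4$. For $i\ge0$, let block $i$ consist of the lengths $m+i\ell<k\le m+(i+1)\ell$. By log-concavity, its total weight is at most $4^{-i}T_{m+1}$.

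Put $Q_i=\lfloor Q/(4^i\ell)\rfloor$. If $Q_i=0$, estimate the block by zero. Otherwise simulate $Q_i$ independent walks for
$$j_i=m+(i+1)\ell-\lfloor\log_\rho Q_i\rfloor=O((i+1)\ell)$$
steps. Use their empirical distributions for lengths up to $j_i$. For the remaining lengths, continue from the last empirical distribution by Section 4.2 with budget $Q_i$. The expected number of queries is $O(\sum_iQ_i(i+1)\ell)=O(Q)$.

An average of $Q_i$ independent stochastic vectors has expected Euclidean distance at most $Q_i^{-1/2}$ from its mean. Together with Lemma 8, this shows that each $P^ke_s$ in block $i$ is estimated with expected error at most $C2^i\sqrt{\ell/Q}$. The same bound is trivial when $Q_i=0$. If $\ell>Q$, all blocks are estimated by zero. In either case the blocks contribute expected error at most
$$CT_{m+1}\min\{1,\sqrt{\ell/Q}\}.$$

By minimality of $\ell$, we have $T_{m+\ell}>T_{m+1}/4$. Also $\theta_k(Q)\ge c\min\{1,\sqrt{\ell/Q}\}$ for $k\ge m+\ell$. So the last display is $O(\sum_{k>m}\alpha_k\theta_k(Q))$. Markov's inequality, applied to the error and to the number of queries, finishes the proof. ∎

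## Appendix C: The heat kernel and PageRank

### C.1 Proof of Theorem 4, except the upper bound in (c)

For $z>0$, the heat kernel weights satisfy
$$\alpha_kz^k=e^{(z-1)t}\Pr[{\rm Poisson}(zt)=k].\tag{7}$$
We also use the standard fact that $T_{\lfloor t\rfloor}\ge1/2$.

**(a)** Section 4.1 gives the upper bound. If $m\ge2\rho t$, then (7) and Markov's inequality give $Q\Psi(Q)\ge(1/2-1/e)\,e^{(\rho-1)t}$. The condition on $m$ holds for $Q=\lfloor c\,e^{(\rho-1)t}/\varepsilon\rfloor$ when $\varepsilon\le e^{-Ct}$, so Theorem 1 gives the lower bound. For the second claim, $Q<\rho^{\lfloor t\rfloor}$ implies $\Psi(Q)\ge T_{\lfloor t\rfloor}\ge1/2$.

**(b)** The endpoints of $O(\varepsilon^{-2})$ walks of Poisson length estimate $f$ to Euclidean error $\varepsilon$, at expected cost $O(t/\varepsilon^2)$. For the lower bound, take $k=\lfloor t\rfloor$ and $Q\le t/\varepsilon^2$. For small $c$, the stated range forces $t$ to be large and $Q\le\rho^{k/2}$. Theorem 3 then gives error at least a constant times $\min\{1,\sqrt{t/Q}\}$.

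**(c), lower bound.** Put $L=\log(1/\varepsilon)$ and $k=\lceil\sqrt\rho\,t\rceil$. In the stated range $\rho^k\ge L$, and $\log(Q/\rho^k)\ge L/4$ for $Q=\lfloor cX\rfloor$. Thus $\theta_k(Q)\ge\rho^{k/2}\sqrt L/(2Q)$. By (7) and Stirling's formula, $\alpha_k\rho^{k/2}\asymp e^{(\sqrt\rho-1)t}/\sqrt t$. Now apply Theorem 3.

**(d)** This follows from Theorem 2. ∎

### C.2 The upper bound in Theorem 4(c)

Theorem 3 alone gives $O(X\sqrt t)$. To improve it, we start with a few steps that conserve mass at every node. Put
$$A=\max_k\alpha_k\rho^{k/2}\asymp\frac{e^{(\sqrt\rho-1)t}}{\sqrt t},\qquad J=\lceil2\log_\rho(2t)\rceil,\qquad\delta=\frac{\varepsilon}{C_2JA\sqrt L},$$
where $L=\log(1/\varepsilon)$ and $C_2$ is a large constant. The stated range forces $t$ to be large and $L\le A^2$. It suffices to reach error $O(\varepsilon)$ with $O(J^2/\delta)=O(X\log^3(2t))$ queries.

**The first $J$ steps.** Start with $r_0=e_s$. A node with $r_j(u)\ge\delta d_u$ distributes its mass exactly. Any other node with positive mass splits it into $\lceil r_j(u)/\delta\rceil$ equal packets. It sends each packet to an independent uniform out-neighbor.

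Every $r_j$ is stochastic. Step $j$ uses at most $1/\delta+|{\rm supp}\,r_j|$ edges, and this also bounds $|{\rm supp}\,r_{j+1}|$. So the $J$ steps cost $O(J^2/\delta)$.

The vectors
$$F_j=\sum_{k<j}\alpha_kr_k+\sum_{k\ge j}\alpha_kP^{k-j}r_j$$
form a martingale with $F_0=f$. We show that $\|D^{-1}(F_J-f)\|_\infty\le4\varepsilon$ with probability at least $1-2\varepsilon$.

**Variance.** Fix $v$ and define
$$Y_j=F_j(v)/d_v,\qquad y_i(u)=(P^i)_{vu}/d_v,\qquad\psi_j=\sum_{i\ge0}\alpha_{j+1+i}\,y_i .$$
Then $0\le\psi_j\le1$ and $Y_{j+1}-Y_j=\psi_j^T(r_{j+1}-Pr_j)$.

For a function $y$ on the nodes, let $\bar y(u)$ be its average over the out-neighbors of $u$, so that $\bar y_i=y_{i+1}$. Consider the positive semidefinite form
$$[y,y']=\sum_{u\to u'}\big(y(u')-\bar y(u)\big)\big(y'(u')-\bar y'(u)\big)=\sum_ud^{\rm in}_u\,y(u)y'(u)-\sum_ud_u\,\bar y(u)\bar y'(u).$$
Packets have mass at most $\delta$, and a node that sends packets has mass below $\delta d_u$. So the conditional variance of $Y_{j+1}$ is at most $\delta^2[\psi_j,\psi_j]$.

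Put $\hat y_i=\rho^{-i/2}y_i$ and $s_i=\sum_ud_u\hat y_i(u)^2$. Then $s_0\le1$ and $[\hat y_i,\hat y_i]\le\rho(s_i-s_{i+1})$. Also $0\le y_i\le1$, so by (1) both sums in the last expression for $[y_i,y_l]$ lie between $0$ and $\rho^{\min\{i,l\}+1}$. Therefore
$$\sum_i[\hat y_i,\hat y_i]\le\rho,\qquad\big|[\hat y_i,\hat y_l]\big|\le\rho^{1-|i-l|/2}.$$

Write $\psi_j=\sum_ia_i\hat y_i$. Here $0\le a_i\le A$, and $\sum_ia_i\le C\sqrt t\,A$ by (7). Use Cauchy–Schwarz and the first bound for pairs with $|i-l|\le J$, and the second bound for the other pairs. This gives
$$[\psi_j,\psi_j]\le\rho(2J+1)A^2+C\rho^{-J/2}tA^2\le CJA^2 .$$

**Nodes with $Y_0\ge\varepsilon$.** Freedman's inequality [6] says that a martingale with increments bounded by $\delta$ and total conditional variance at most $W$ moves by $\varepsilon$ or more with probability at most $2\exp(-\varepsilon^2/(2W+2\delta\varepsilon/3))$.

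Reveal the packets one at a time, and take $W=C\delta^2J^2A^2$. Since $A\ge\sqrt L$, this probability is at most $\varepsilon^2$ for large $C_2$. There are at most $1/\varepsilon$ such nodes, so their total failure probability is at most $\varepsilon$.

**Nodes with $Y_0<\varepsilon$.** Given the past, $Y_{j+1}$ is a nonnegative constant plus a sum of independent variables in $[0,\delta]$. So for $0<\lambda\le1/\delta$,
$$\mathbb E[e^{\lambda Y_{j+1}}\mid\text{past}]\le e^{\lambda(1+\lambda\delta)Y_j}.$$
Take $\lambda=1/(4J\delta)$ and iterate $J$ times. The parameter stays below $2\lambda$, so by convexity
$$\mathbb E\,e^{\lambda Y_J}-1\le e^{2\lambda Y_0}-1\le(Y_0/\varepsilon)(e^{2\lambda\varepsilon}-1).$$
For $C_2\ge4$ we have $\lambda\varepsilon\ge L$. Markov's inequality then gives $\Pr[Y_J>4\varepsilon]\le(Y_0/\varepsilon)e^{-2\lambda\varepsilon}\le\varepsilon Y_0$. These probabilities sum over $v$ to at most $\varepsilon$. This proves the claim about $F_J$.

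**The remaining steps.** Estimate $F_J$ by running Section 4.2 from $r_J$ with $Q=\lceil J^2/\delta\rceil\ge1/\varepsilon$, and discard the lengths above $J+m$. By (7) with $z=\rho^2$, the discarded weight is at most $e^{(\rho^2-1)t}\rho^{-2m}\le\varepsilon$, because $L\ge Ct$.

Since $\log Q=O(L)$, Lemma 8 bounds the remaining expected error by
$$\frac{C\sqrt L}{Q}\sum_{k\ge1}\alpha_{J+k}\rho^{k/2}\le\frac{C\sqrt L}{Q}\,\rho^{-J/2}\sqrt t\,A=O(\varepsilon).$$
Markov's inequality for this error and for the number of queries completes the proof. ∎

### C.3 Proof of Corollary 5

For PageRank, $\alpha_k\asymp T_k=\rho^{-\gamma k}$. Thus $\Psi(Q)$ has order $1/Q$, $(\log Q)/Q$ or $Q^{-\gamma}$ according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. Theorem 1 gives the deterministic costs. Theorem 2 gives the randomized cost for $\gamma>1$.

Suppose $1/2<\gamma<1$. For all $k$ we have $\theta_k(Q)\le\min\{\rho^k,\rho^{k/2}\sqrt{1+\log Q}\}/Q$. Multiplied by $\rho^{-\gamma k}$, this bound grows geometrically until $\rho^k\asymp\log Q$ and decays geometrically afterward. At the peak it is tight up to constants. So both bounds in Theorem 3 have order $(\log Q)^{1-\gamma}/Q$.

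Suppose $\gamma<1/2$. Then
$$T_k\theta_k(Q)\le CQ^{-1/2-\gamma}\sqrt{1+|k-m|}\;\rho^{-\min\{\gamma,\,1/2-\gamma\}|k-m|},$$
and the term $k=m$ has order $Q^{-1/2-\gamma}$. So both bounds in Theorem 3 have this order. Solving for $Q$ in each case gives the table. ∎
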